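# Sampled Stochastic Programs with Nonsmooth Recourse: Sharp Round Complexity and a Secant-SQP Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds a decomposition method needs to solve a two-stage stochastic program with $N$ independently sampled scenarios. The first-stage dimension is fixed, and the expected cost is smooth near a unique, nondegenerate, interior minimizer. The recourse function is Lipschitz and piecewise smooth, and its singularities meet a ball of radius $r$ with probability $O(r)$. It may be nonconvex. Our main result is a lower bound for every such problem whose recourse function has a transversal kink at the solution. Suppose two processors share the scenarios and each sends $B$ bits per round. Then, with probability tending to one, any $k$-round method leaves an optimality gap of at least $N^{-2+2^{-k}}(B\ln N)^{-\beta}$, provided this quantity is at least $N^{-2}$. Here $\beta$ depends only on the problem, and the method may know the distribution and use unlimited computation. A secant-SQP scheme attains the exponent $-2+2^{-k}$ for every $k$. For $(\ln N)^4\le B\le N$ and fixed $A\ge2$, the number of rounds needed to reach the gap $N^{-A}$ is $\log_2(\ln N/\ln B)+O(1)$. In contrast, when the kinks arise from competing local minimizers of the second stage, SQP with exact scenario Hessians needs at least order $\ln N$ iterations from an open set of nearby starting points.

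## 1 Introduction

Consider the recourse-based stochastic nonlinear program

$$\text{SNLP}\qquad \min_{x\in X}\ F(x):=f(x)+\mathbb E_\mu[Q(x;\omega)],$$

where $X\subset\mathbb R^n$ is compact, $\omega$ has law $\mu$ on a set $\Upsilon$, and $Q(x;\omega)$ is the globally optimal value of

$$\text{RNLP}(x;\omega)\qquad \min_y\{h(y;\omega):\ a(x,\omega)+d(y,\omega)=0,\ y\ge0\}.$$

Put $q=f+Q$. Given independent scenarios $\omega_1,\dots,\omega_N$ drawn from $\mu$, the problem to be solved is

$$\text{SNLP}_N\qquad \min_{x\in X}\ F_N(x):=\frac1N\sum_{i=1}^N q(x;\omega_i).$$

We write $\operatorname{gap}(x)=F_N(x)-\min_XF_N$.

Kulkarni and Shanbhag [15] sought a method for finite-scenario problems of this type that is both superlinearly convergent and scalable. They combined sequential quadratic programming (SQP) with Benders decomposition and observed an effort roughly linear in $N$. Since a Benders round visits every scenario, linear effort requires a number of rounds that stays bounded as $N$ grows. A convergence theorem for fixed $N$ does not decide whether this is possible. We study the question for the following class of methods.

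**Definition 1.1 (Decomposition scheme)** *Let $N$ be even, and let two processors hold $N/2$ scenarios each. A $(k,B)$-scheme runs for $k$ rounds. In a round, both processors simultaneously send a string of $B$ bits. A string may depend on the sender's scenarios, a shared random seed, and all messages of earlier rounds. A master then computes a point of $X$ from the messages and the seed. All parties know $q$ and $\mu$, and computation is unrestricted. We denote by $R(N,B,\gamma)$ the least $k\ge1$ for which some $(k,B)$-scheme attains a gap of at most $\gamma$ with probability at least $1/2$.*

A method with more processors fits this definition once they are merged into two groups. At polynomial precision, the L-shaped method [20] and its variants with aggregated Hessians have $B=O(\ln N)$. The multicut method [3] lies at the other extreme, with $B$ of order $N\ln N$.

Our results assume a nondegenerate interior solution and a Lipschitz recourse function whose singularities are rare (Assumption 2.1). The lower bounds also assume that a kink is present (Assumption 2.2). The contributions are as follows.

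**1. The round complexity of decomposition.**

(i) On every problem satisfying both assumptions, every $(k,B)$-scheme leaves a gap of at least $N^{-2+2^{-k}}(B\ln N)^{-\beta}$ with probability tending to one, provided this quantity is at least $N^{-2}$ (Theorem 5.1).

(ii) For the same problems, fixed $A\ge2$ and $(\ln N)^4\le B\le N$, Corollary 5.5 gives
$$R(N,B,N^{-A})=\log_2\frac{\ln N}{\ln B}+O(1).$$
At this accuracy, a bounded number of rounds is therefore possible exactly when the message size grows as a power of $N$.

**2. The choice of Hessian in SQP.**

(i) If the recourse function is a minimum of smooth branches, exact scenario Hessians omit the curvature created by switching between branches. From an open set of starting points, the resulting SQP iteration is only linearly convergent for order $\ln N$ steps (Theorem 3.2).

(ii) A single secant matrix, formed over a sufficiently long step, captures this curvature. It yields a gap of $O((\ln N)^2N^{-2+2^{-k}})$ after $k$ rounds of $O(\ln N)$ bits (Theorem 4.1).

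(iii) If the recourse function has a Lipschitz gradient, boundedly many rounds reach any fixed polynomial accuracy (Proposition 4.3).

The ingredients of the algorithm come from statistics. The $N^{-3/4}$ remainder that governs its first round is due to Bahadur [2], and the subsequent exponents occur for $k$-step M-estimators of location with discontinuous score [14]. Averaging local solutions is analyzed in [22]. Multi-round Newton-type estimators for nonsmooth losses appear in [7], and the screening in our last round follows Portnoy and Koenker [19]. Curvature due to switching is familiar from $k$-means clustering [18], where Lloyd's iteration is Newton's method for the sampled objective [4].

The closest lower bounds concern searching and selection on the line. Yao and Yao [21] proved a $\log\log N$ bound for probing a random ordered table. Selection in randomly ordered streams with polylogarithmic memory takes $\Theta(\log\log N)$ passes [13, 6], and related bounds hold for randomly partitioned data [5]. The first result restricts the queries, while the lower bounds in [5, 6] use specially constructed inputs. The bounds for distributed and decomposable convex optimization in [1, 9, 12] likewise concern worst-case instances. Decomposition with nonconvex recourse is studied in [16] from the standpoint of convergence to stationary points. To our knowledge, Theorem 5.1 is the first sharp round lower bound that holds for arbitrary messages, in any fixed dimension, and for each individual problem in a general class of stochastic programs. Its proof eliminates one round at a time, as in communication complexity [17].

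Section 2 states the assumptions and describes the sampled problem near its solution. Section 3 treats SQP with exact Hessians, and section 4 presents the secant scheme. The lower bound is proved in section 5. Section 6 concludes.

## 2 Kinks and curvature in sampled recourse problems

Throughout, $\ell=\ln N$, $|\cdot|$ is the Euclidean norm, and $\mathbb B(x,r)$ is an open ball. Positive constants $c$ and $C$ may change between occurrences. They depend on the problem but not on $N$, $B$ or $k$. We take $N$ sufficiently large, and "w.h.p." means with probability tending to one as $N\to\infty$.

### 2.1 Assumptions and examples

Fix constants $K_1,K_2,\dots$. A scenario $\omega$ is *regular* on an open ball if $q(\cdot;\omega)$ is $C^\infty$ there and its derivatives of order $p$ are bounded by $K_p$ for every $p$.

**Assumption 2.1**

(a) $\Upsilon$ is a compact subset of a Euclidean space, and $q$ is finite and Lipschitz on $X\times\Upsilon$.

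(b) $F$ has a unique minimizer $x^*$, which is interior to $X$. It is $C^3$ near $x^*$, and $H:=\nabla^2F(x^*)\succeq\lambda I$ for some $\lambda>0$.

(c) For every ball $\mathbb B(x,r)$ in some neighborhood of $x^*$, the probability that $\omega$ is not regular on $\mathbb B(x,r)$ is at most $Cr$.

A nondegenerate local minimizer is covered by taking $X$ to be a small ball around it. We translate coordinates so that $x^*=0$.

**Assumption 2.2 (A transversal kink)** There is a point $\omega^\circ$ near which $\mu$ has a density bounded away from zero, such that near $(0,\omega^\circ)$,
$$q=q_1+\sigma\max(D,0),\qquad \sigma\in\{-1,1\}.$$
The functions $q_1$ and $D$ are $C^2$ in $(x,\omega)$. At $(0,\omega^\circ)$ we have $D=0$, $\nabla_xD\ne0$ and $\nabla_\omega D\ne0$.

The sign $\sigma=-1$ arises when two local minimizers of the second stage exchange global optimality. The sign $\sigma=1$ arises at a change of basis in a linear program.

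**Example 2.3** Let $f=0$ and $X=[-\frac12,\frac12]$, let $\omega$ be uniform on $[-2,2]$, and let
$$Q(x;\omega)=\min\{\tfrac12(y_2-4)^2:\ (y_1-2)^2=1,\ y_1+y_2=x+\omega+6,\ y\ge0\}.$$
Then $Q=\frac12(|x+\omega|-1)^2$ and $F(x)=\frac14x^2+\frac16$. Both assumptions hold, with $\omega^\circ=0$. Every scenario has second derivative $1$ away from its kink, whereas $H=\frac12$.

**Example 2.4** Let $a(x,\omega)=a(x)+\omega$, with $f$ and $a$ smooth and with $h$ and $d$ deterministic. Then $Q(x;\omega)=\varphi(a(x)+\omega)$ for a value function $\varphi$. Let $\omega$ have a compactly supported $C^3$ density. Suppose that, near $a(X)+\Upsilon$, the function $\varphi$ is Lipschitz and has bounded derivatives of each order outside finitely many compact pieces of smooth hypersurfaces.

Then $F$ is $C^3$ by convolution. A scenario can be irregular on $\mathbb B(x,r)$ only if $a(x)+\omega$ is within $O(r)$ of the hypersurfaces. Hence Assumption 2.1 holds whenever the minimizer is unique, interior and nondegenerate. Assumption 2.2 holds if the density is positive at some $\omega^\circ$ and $\varphi$ is locally the minimum or maximum of two smooth functions that tie at $a(0)+\omega^\circ$, with gradient difference outside the null space of $\nabla a(0)^T$. This class includes linear recourse with a complete fixed recourse matrix and such a random right-hand side.

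### 2.2 The sampled problem near its solution

Let $G(x;\omega)$ denote any Clarke generalized gradient [8] of $q(\cdot;\omega)$ at $x$, and put $G_N(x)=\frac1N\sum_iG(x;\omega_i)$. Let $U$ be a sufficiently small closed ball centered at $0$.

**Lemma 2.5** *Under Assumption 2.1, the following hold w.h.p., simultaneously for all $x,x'\in U$, all $r\le2\operatorname{diam}U$, and all choices of generalized gradients.*

(a) *At most $C(Nr+\ell)$ scenarios are irregular on $\mathbb B(x,r)$.*

(b) $|G_N(x)-\nabla F(x)|\le C\sqrt{\ell/N}$.

(c) *With $e=|x-x'|$,*
$$|G_N(x)-G_N(x')-\nabla F(x)+\nabla F(x')|\le C\big(\sqrt{e\ell/N}+\ell/N\big).$$

**Proof :** Take a $1/N$-net of $U$ with $O(N^n)$ points. For centers in the net and radii that are multiples of $1/N$, part (a) follows from Assumption 2.1(c), Chernoff's inequality and a union bound. Any other ball lies in one of these with radius at most $r+2/N$.

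Almost surely each scenario is regular near each net point, and dominated convergence gives $\mathbb E\,G(x;\omega)=\nabla F(x)$. The vectors $G$ are bounded. Moreover $|G(x;\omega)-G(x';\omega)|\le Ce$ if $\omega$ is regular on $\mathbb B(x,2e)$. Therefore $\mathbb E|G(x;\omega)-G(x';\omega)|^2\le Ce$. Bernstein's inequality and a union bound give (b) and (c) on the net. By (a), moving to the nearest net point changes $G_N$ by at most $C\ell/N$, whichever generalized gradients are chosen. ■

We record some consequences, all valid w.h.p. Since $F$ is $C^3$, for $x,x'\in U$ and $e=|x-x'|$,

$$|G_N(x)-G_N(x')-H(x-x')|\le C\big[(|x|+|x'|)e+\sqrt{e\ell/N}+\ell/N\big].\tag{1}$$

As $U$ is small, this implies

$$|G_N(x)-G_N(x')-H(x-x')|\le\tfrac\lambda2e+C\ell/N.\tag{2}$$

The functions $F_N$ converge uniformly to $F$ in probability. Thus, for some fixed $\gamma_0>0$, all points with gap at most $\gamma_0$ are interior to $U$. Let $\hat x$ minimize $F_N$. Then $G_N(\hat x)=0$ for a suitable choice of generalized gradients. Lemma 2.5(b) and (1) give

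$$|\hat x|\le C\sqrt{\ell/N},\qquad |\hat x+H^{-1}G_N(0)|\le C(\ell/N)^{3/4}.\tag{3}$$

Apply (2) with $x'=\hat x$, and also integrate it along the segment from $\hat x$ to $x$. For $x\in U$ this gives

$$c|x-\hat x|-C\ell/N\le|G_N(x)|\le C|x-\hat x|+C\ell/N,\tag{4}$$

$$c|x-\hat x|^2-C(\ell/N)^2\le\operatorname{gap}(x)\le C|x-\hat x|^2+C(\ell/N)^2.\tag{5}$$

The same statements hold for the scenarios of either processor alone.

## 3 Sequential quadratic programming with exact scenario Hessians

Suppose all second-stage problems have been solved globally at $x_k$. Suppose also that their solutions are unique and satisfy linear independence, strict complementarity and the second-order sufficient condition. Form the QP approximation of the deterministic equivalent with the exact Lagrangian Hessian, holding the active bounds fixed. Eliminating the second-stage variables leaves the second-order Taylor model of $F_N$ [11]. The first-stage step is therefore

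$$x_{k+1}=x_k-H_N(x_k)^{-1}G_N(x_k),\qquad H_N(x)=\frac1N\sum_i\nabla^2q(x;\omega_i).\tag{6}$$

We take (6) as the definition of the method. If a scenario is not regular near $x$, its Hessian may be replaced by any matrix of norm at most $K_2$.

The matrices $H_N$ estimate $H_0:=\mathbb E\,\nabla^2q(0;\omega)$, which differs from $H$.

**Lemma 3.1** *Let Assumptions 2.1 and 2.2 hold, with $\sigma=-1$. Suppose each $q(\cdot;\omega)$ is the minimum on $U$ of finitely many functions whose first three derivatives are uniformly bounded. Then $S:=H_0-H$ is positive semidefinite and nonzero.*

**Proof :** Almost surely $q(\cdot;\omega)$ is smooth near $0$. Let $T_\omega$ be its Taylor polynomial of degree two there. One of the branches agrees with $q$ on an open set accumulating at $0$, so it has the same Taylor polynomial. Hence $T_\omega(x)-q(x;\omega)\ge-C|x|^3$. Also
$$\mathbb E[T_\omega(x)-q(x;\omega)]=\tfrac12x^TSx+O(|x|^3).$$
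It follows that $S\succeq0$.

Now put $x=t\nabla_xD(0,\omega^\circ)$ with $t>0$ small. With probability at least $ct$, the scenario lies near $\omega^\circ$ and satisfies $D(0,\omega)<0$ and $D(x,\omega)\ge ct$. For such a scenario, $T_\omega(x)-q(x;\omega)\ge ct-Ct^2$. The expectation is thus at least $ct^2$, and $S\ne0$. ■

Since $H\succ0$, the largest eigenvalue $\rho$ of $H_0^{-1}S$ lies in $(0,1)$.

**Theorem 3.2** *Under the hypotheses of Lemma 3.1, there is a nonempty open cone with vertex $0$ having the following property. For every fixed, sufficiently small $x_0\neq0$ in the cone, w.h.p. the iterates (6) satisfy*
$$c\rho^{2k}\le\operatorname{gap}(x_k)\le C\rho^{2k}\qquad\text{whenever }\rho^k\ge\ell^4/N,$$
*where the constants may depend on $x_0$. In particular, reaching the gap $N^{-2}$ takes at least $(1-o(1))\ln N/\ln(1/\rho)$ iterations.*

**Proof :** A scenario that is regular on $\mathbb B(0,2|x|)$ has Hessians at $x$ and $0$ that differ by $O(|x|)$. Lemma 2.5(a) and Hoeffding's inequality at $0$ therefore give, uniformly on $U$,
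$$H_N(x)=H_0+O\big(|x|+\sqrt{\ell/N}\big).$$
Let $\Delta_k=x_k-\hat x$. Use the norm $\|\cdot\|$ induced by $H_0$, for which $H_0^{-1}S$ is self-adjoint. While $x_k$ is small and $\|\Delta_k\|\ge\ell^3/N$, estimate (1) gives
$$\|\Delta_{k+1}-H_0^{-1}S\Delta_k\|\le\theta_k\|\Delta_k\|,\qquad\theta_k=C(\|\Delta_k\|+1/\ell).$$
For small $x_0$ the errors decrease geometrically, and $\|\Delta_{k+1}\|\le(\rho+\theta_k)\|\Delta_k\|$.

Let $P_\rho$ be the $H_0$-orthogonal projection onto the eigenspace of $\rho$. Let $\rho'<\rho$ be the next eigenvalue, or zero if there is none. Take the cone
$$\{\Delta:\ \|P_\rho\Delta\|>\|(I-P_\rho)\Delta\|\}.$$
It contains $\Delta_0$ w.h.p., by (3). If it contains $\Delta_k$, then
$$\|P_\rho\Delta_{k+1}\|\ge(\rho-2\theta_k)\|P_\rho\Delta_k\|,\qquad \|(I-P_\rho)\Delta_{k+1}\|\le(\rho'+2\theta_k)\|P_\rho\Delta_k\|.$$
We may assume $4\theta_k<\rho-\rho'$, so the cone also contains $\Delta_{k+1}$.

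The sum of the $\theta_k$ over $O(\ell)$ steps is bounded. Consequently $c\rho^k\le\|\Delta_k\|\le C\rho^k$. The lower bound keeps $\|\Delta_k\|$ above $\ell^3/N$ throughout the stated range, which closes the induction. Now apply (5). ■

In Example 2.3 we have $\rho=\frac12$, so at least $(1-o(1))\log_2N$ iterations are required.

## 4 A secant-SQP decomposition scheme

Gradient differences detect the missing term $S$ if the step is long enough to cross many kinks. The following scheme uses one set of such differences. Transmitted numbers are rounded to precision $1/N$, so a message has $O(\ell)$ bits.

---

**Algorithm 1:** Secant-SQP scheme

---

**Round 1.**

1. Processor $\alpha\in\{1,2\}$ sends a minimizer $x^\alpha$ of its own sample average.
2. Let $G^1$ be the average gradient of processor 1, and let $\delta=(\ell/N)^{1/3}$. Processor 1 also sends the symmetric part $\widehat H$ of the matrix with columns $[G^1(x^1+\delta\mathbf e_j)-G^1(x^1)]/\delta$, $j=1,\dots,n$.
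3. Set $x_1=(x^1+x^2)/2$.

**Round $k+1$, for $k\ge1$.**

4. Each processor sends its average gradient at $x_k$.
5. Set $x_{k+1}=x_k+p_k$, where $p_k$ minimizes $G_N(x_k)^Tp+\frac12p^T\widehat Hp$.

---

### 4.1 The rate of convergence

**Theorem 4.1** *Under Assumption 2.1, w.h.p. Algorithm 1 is well defined and, for all $k\ge1$,*
$$|x_k-\hat x|\le C\ell N^{-1+2^{-k-1}},\qquad\operatorname{gap}(x_k)\le C\ell^2N^{-2+2^{-k}}.$$

**Proof :** Apply (3) to each half of the sample and to the whole sample. The linear terms cancel, leaving $|x_1-\hat x|\le C(\ell/N)^{3/4}$. By (1) for processor 1,
$$\widehat H-H=O\big(\delta+\sqrt{\ell/(N\delta)}+\ell/(N\delta)\big)=O(\delta).$$
In particular $\widehat H\succeq\frac\lambda2I$.

Put $u_k=N|x_k-\hat x|/\ell$. If $u_k\le\delta^{-2}$, then $|x_k|\le C\delta$, and (1) gives
$$u_{k+1}\le C(\delta u_k+\sqrt{u_k}+1)\le C'\sqrt{\max(u_k,1)}.\tag{7}$$
Choose $C''\ge\max(1,C'^2)$ with $u_1\le C''N^{1/4}$. Induction gives $u_k\le C''N^{2^{-k-1}}$, which is at most $\delta^{-2}$. The gap estimate follows from (5). ■

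The first round solves two problems of size $N/2$, and this can be avoided. Compute the starting point and $\widehat H$ from a subsample of size $\lceil\sqrt N\rceil$, with the corresponding value of $\delta$. Then $u_1\le N^{3/4}$, and the first inequality in (7) holds with $\delta\le N^{-1/7}$. Four further rounds bring $u_k$ below $N^{1/4}$, after which the proof is unchanged. Each later round is one ordinary pass through the scenarios.

### 4.2 A finishing round

**Proposition 4.2** *Let Assumption 2.1 hold and fix $A\ge2$. After $k$ rounds of Algorithm 1, one more round of at most $C\ell^3N^{2^{-k-1}}$ bits attains the gap $N^{-A}$ w.h.p. Here $C$ depends on $A$.*

**Proof :** Put $r=\ell^2N^{-1+2^{-k-1}}$. Then $|x_k-\hat x|\le r\le N^{-1/2}$. Fix an integer $p>2A$.

Each processor sums the costs of its scenarios that are regular on $\mathbb B(x_k,2r)$, and sends the Taylor polynomial of degree $p-1$ of this sum at $x_k$. It also sends its irregular scenarios, of which there are at most $CNr$ by Lemma 2.5(a). Using $O(\ell)$ bits for each coefficient and each scenario makes the total rounding error at most $N^{-A}/4$, since $q$ is Lipschitz in $\omega$.

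The Taylor remainder in $F_N$ is $O(r^p)=o(N^{-A})$. The master thus knows $F_N$ to within $N^{-A}/2$ on the closed ball of radius $r$ about $x_k$. It returns a minimizer of this approximation. ■

### 4.3 Recourse without kinks

**Proposition 4.3** *Let Assumption 2.1 hold, and let the gradients $\nabla q(\cdot;\omega)$ be uniformly Lipschitz on $U$. For each fixed $A\ge2$, Algorithm 1 with precision $N^{-A}$ attains the gap $N^{-A}$ w.h.p. in a number of rounds independent of $N$.*

**Proof :** Gradient increments are now bounded by $Ce$. Hoeffding's inequality on an $N^{-A}$-net improves the right side of Lemma 2.5(c) to $C(e\sqrt{\ell/N}+N^{-A})$. Hence
$$|x_{k+1}-\hat x|\le C\delta|x_k-\hat x|+CN^{-A}.$$
After $\lceil4A\rceil$ steps the error is $O(N^{-A})$. The gap is then $O(N^{-2A})$, because $\nabla F_N$ is Lipschitz and vanishes at $\hat x$. ■

## 5 A lower bound for all decomposition schemes

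We now show that one kink makes the exponents of Theorem 4.1 unavoidable.

**Theorem 5.1** *Let Assumptions 2.1 and 2.2 hold. There are a constant $\beta$ and a sequence $\varepsilon_N\to0$, depending only on the problem, with the following property. If $k,B\ge1$ and $N^{2^{-k}}\ge(B\ell)^\beta$, then the output $x$ of every $(k,B)$-scheme satisfies*
$$\mathbb P\Big[\operatorname{gap}(x)\le(B\ell)^{-\beta}N^{-2+2^{-k}}\Big]\le\varepsilon_N.$$

The idea of the proof is as follows. To locate $\hat x$ within $E/N$, one processor must know the other's gradient sum near $\hat x$ to within about $E$. Because of the kink, that sum fluctuates by about $E$ over a distance $E^2/N$. Short messages can describe it this accurately at only a few places. The sender must therefore have known, one round earlier, a short list of places within about $E^2/N$ of $\hat x$. Repeating this $k$ times leaves a processor that locates $\hat x$ without any communication.

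### 5.1 Hiding the scenarios near the kink

Near $\omega^\circ$, choose $C^2$ coordinates $(s,\zeta)$ with $s=-D(0,\omega)$. Here $\zeta$ ranges over a small box $Z$, which is a point if $\omega$ is scalar. Define
$$\nu(\zeta)=\nabla_xD(0,(0,\zeta)),\qquad V=\operatorname{span}\{\nu(\zeta):\zeta\in Z\}.$$
Let $P$ be the orthogonal projection onto $V$. Put
$$\bar r=\ell/\sqrt N,\qquad w=2\bar r\sup|\nu|,\qquad\mathcal X=\{z\in N^{-1}\mathbb Z^n:|z|\le\bar r\}.$$

By the lower bound on the density, each scenario can be generated in two steps. With probability $c_1w$, for a small constant $c_1$, it is labeled *hidden* and is drawn uniformly from $[-w,w]\times Z$. Otherwise it is drawn from the remaining part of $\mu$.

Let $\Xi$ consist of the labels, the unhidden scenarios, the coordinates $\zeta_i$ of the hidden scenarios, and the seed. Let $s^\alpha$ be the vector of hidden coordinates $s_i$ held by processor $\alpha$. Given $\Xi$, these coordinates are independent and uniform on $[-w,w]$.

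Write $\nu_i=\nu(\zeta_i)$. For $|x|\le\bar r$ define
$$Y_\alpha(x)=\sigma\sum_{i\text{ hidden at }\alpha}\nu_i\Big(\mathbf 1\{s_i<\nu_i^Tx\}-\frac{\nu_i^Tx+w}{2w}\Big).$$
Thus $Y_\alpha(x)=Y_\alpha(Px)\in V$. For $z\in\mathcal X$ put
$$\Phi(z)=\sum_{i\text{ unhidden}}G(z;\omega_i)+\sum_{i\text{ hidden}}\Big(\nabla_xq_1(0,(0,\zeta_i))+\sigma\nu_i\frac{\nu_i^Tz+w}{2w}\Big),$$
and let $\Psi=\Phi+Y_1+Y_2$. The function $\Phi$ is determined by $\Xi$.

For each unit vector $u\in V$, the quantity $|\nu(\zeta)^Tu|$ is bounded away from zero on a set of positive measure. By compactness, $V$ is covered by finitely many pointed convex cones $\mathcal C_1,\dots,\mathcal C_K$ such that, for some $c_0>0$, each set
$$Z_\kappa=\{\zeta\in Z:\ |\nu(\zeta)^Tv|\ge c_0|v|\ \text{ for all }v\in\mathcal C_\kappa\}$$
has positive measure.

**Lemma 5.2** *W.h.p. the conclusions of section 2.2 hold together with the following.*

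(G1) $|\Psi(z)-NG_N(z)|\le C\ell^2$ *for all* $z\in\mathcal X$.

(G2) $|Y_\alpha(v)-Y_\alpha(v')|\le C\big(\sqrt{N\ell|v-v'|}+\ell\big)$ *for all $v,v'\in P\mathcal X$ and $\alpha=1,2$.*

(G3) *For every $\kappa$, each processor has at least $cNw$ hidden scenarios with $\zeta_i\in Z_\kappa$.*

**Proof :** Chernoff's inequality gives (G3) and shows that there are $O(Nw)$ hidden scenarios.

For a hidden scenario, $D(z,\omega_i)=\nu_i^Tz-s_i+O(w^2)$. Unless $|s_i-\nu_i^Tz|\le Cw^2$, it follows that
$$G(z;\omega_i)=\nabla_xq_1(0,(0,\zeta_i))+\sigma\nu_i\mathbf 1\{s_i<\nu_i^Tz\}+O(w).$$
By Chernoff's inequality and a union bound over $\mathcal X$, there are $O(Nw^2+\ell)$ exceptions at each $z$, and each contributes $O(1)$. Since $Nw^2=O(\ell^2)$, this proves (G1).

Finally, $Y_\alpha(v)-Y_\alpha(v')$ is a sum of $N/2$ independent, bounded, centered terms, each of variance $O(|v-v'|)$. Bernstein's inequality and a union bound give (G2). ■

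Denote the event of Lemma 5.2 by $\mathcal G$. Note that (G3) depends only on $\Xi$.

### 5.2 Anti-concentration along chains

Call points $v_1,\dots,v_m\in P\mathcal X$ an *$r$-chain* if they are pairwise at least $r$ apart and all differences $v_{j'}-v_j$ with $j<j'$ lie in one cone $\mathcal C_\kappa$. A subsequence of an $r$-chain is again an $r$-chain.

**Lemma 5.3**

(a) *An $r$-separated set whose $r$-chains have at most $m$ points has at most $m^K$ points.*

(b) *Fix $\Xi$ satisfying (G3). Let $r\le\bar r$ and $E\ge1$, let $v_1,\dots,v_m$ be an $r$-chain, and let $y_1,\dots,y_m\in V$. Then*
$$\mathbb P\big[\,|Y_\alpha(v_j)-y_j|\le E\text{ for all }j\ \big|\ \Xi\,\big]\le\Big(\frac{CE}{\sqrt{Nr}}\Big)^m.$$

**Proof :** (a) We use the Erdős–Szekeres labeling argument. Each cone defines a partial order. Label a point by the lengths of the longest chains ending at it in the $K$ orders. Two distinct points are comparable in some order, so their labels differ. There are at most $m^K$ labels.

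(b) Let $\mathcal C_\kappa$ be the cone of the chain, and let $u\in\mathcal C_\kappa$ be a unit vector. Consider the $T\ge cNw$ hidden scenarios of processor $\alpha$ with $\zeta_i\in Z_\kappa$. For each of them, the $m$ open intervals of length $c_0r$ centered at the numbers $\nu_i^Tv_j$ are disjoint and lie in $[-w,w]$.

Let $n_j$ count those scenarios for which $s_i$ lies in its $j$th interval. These counts are multinomial, with cell probability $p=c_0r/(2w)$. Condition on which scenarios fall in which intervals, and on the values of all other $s_i$.

A scenario in its $j$th interval now has an undetermined indicator only at $v_j$, and that indicator is a fair bit. The variables $u^TY_\alpha(v_j)$ are therefore conditionally independent. Each is a constant plus a weighted sum of $n_j$ fair bits, with weights of modulus at least $c_0$.

By Erdős's form of the Littlewood–Offord lemma [10], such a sum lies in a given half-open interval of length $c_0$ with probability at most
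$$2^{-n_j}\binom{n_j}{\lfloor n_j/2\rfloor}\le(n_j+1)^{-1/2}.$$
The conditional probability of the event in (b) is thus at most $(CE)^m\prod_j(n_j+1)^{-1/2}$. Comparison with the multinomial law for $T+m$ trials gives
$$\mathbb E\prod_j(n_j+1)^{-1}\le\frac{T!}{(T+m)!\,p^m}\le(Tp)^{-m}.$$
Since $Tp\ge cNr$, Jensen's inequality completes the proof. ■

### 5.3 Eliminating a round

Fix a $(k,B)$-scheme with $k\le\log_2\ell$. Let $\Pi_j$ be the transcript of its first $j$ rounds, and put
$$b=2kB+\lceil\log_2\ell\rceil,\qquad L=b^K.$$
An *$E$-list at time $j$* for processor $\alpha$ is a set of at most $L$ points of $\mathcal X$ that is a function of $(\Xi,s^\alpha,\Pi_j)$. It *succeeds* if $\mathcal G$ occurs and $|\Psi(z)|\le E$ for one of its points.

In the next lemma the list size $L$ stays the same from one round to the next. This is what yields the exact exponent in every dimension.

**Lemma 5.4** *There is a constant $C_2$ such that $\Lambda:=(B\ell)^{C_2}\ge\max(L,\ell^3)$ and the following holds. Let $1\le j\le k$, $E\ge\ell^2$ and $\Lambda E^2\le\sqrt N$. Suppose one processor has an $E$-list at time $j$ that succeeds with probability at least $p$. Let $\alpha$ be the other processor.*

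(a) *There is a set of at most $L$ centers in $V$, determined by $(\Xi,s^\alpha,\Pi_{j-1})$, with the following property. With probability at least $p-3/\ell$, the event $\mathcal G$ occurs and some center is within $\Lambda E^2/(\ell N)$ of $Pz$ for some $z\in\mathcal X$ with $|\Psi(z)|\le E$.*

(b) *If $j=1$, the centers depend only on the seed and on the scenarios and labels of processor $\alpha$.*

(c) *Processor $\alpha$ has a $\Lambda E^2$-list at time $j-1$ that succeeds with probability at least $p-3/\ell$.*

**Proof :** Say $\alpha=1$, and condition on a value of $\Xi$ satisfying (G3).

*Step 1: the conditional law.* The inputs $(s^1,s^2)$ that produce a given transcript $\Pi_j$ form a product set. Its first factor consists of those $s^1$ for which processor 1 sends the recorded messages in response to the recorded history. Let $\pi$ be the uniform law on this factor.

Then $\pi$ is the law of $s^1$ given $(s^2,\Pi_j)$. It does not involve the $j$th message of processor 2. Hence processor 1 can compute $\pi$ at time $j-1$.

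There are at most $2^{2kB}$ transcripts. Except with probability $1/\ell$, the first factor therefore has prior probability at least $2^{-b}$. In that case
$$\pi\le2^b\,\mathbb P[\,\cdot\mid\Xi\,].\tag{8}$$

*Step 2: heavy pairs.* Let $\mathcal V$ be a fixed maximal $r_0$-separated subset of $P\mathcal X$, where $r_0=E^2/(N\ell)$. Let $\mathcal Y$ be a cubic lattice of spacing $E$ in $V$.

To a point $z$ on the list of processor 2, assign the nearest $v\in\mathcal V$ to $Pz$ and the nearest $y\in\mathcal Y$ to $-P(\Phi(z)+Y_2(z))$. If the list succeeds at $z$, then (G2) gives
$$|Y_1(v)-y|\le C_1E\tag{9}$$
for a constant $C_1$. Call a pair $(v,y)\in\mathcal V\times\mathcal Y$ *hit* if (9) holds. Call it *heavy* if it is hit with $\pi$-probability at least $\eta:=1/(\ell L)$.

The assigned pairs are determined by $(s^2,\Pi_j)$. The probability that one of them is hit without being heavy is thus at most $L\eta=1/\ell$.

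By Lemma 5.3(b), there is a constant $C_3$ such that $m$ given pairs along an $r$-chain are all hit with prior probability at most $\tau(r)^m$, where
$$\tau(r)=C_3E/\sqrt{Nr}.$$
This requires $r\le\bar r$, which is verified in Step 5.

*Step 3: there are few heavy pairs.* Assume (8), and define $r_1$ by $\tau(r_1)=\eta/4$. Take $m$ heavy pairs along an $r_1$-chain, and let $W$ count those that are hit. Jensen's inequality gives $\mathbb E_\pi W^b\ge(\eta m)^b$.

Expand $W^b$ as a sum over sequences of $b$ indices. Each successive index is either a repetition, with at most $b$ choices, or new, with at most $m$ choices and an extra factor $\tau(r_1)$. The prior expectation of $W^b$ is therefore at most $(b+m\eta/4)^b$. By (8),
$$\eta m\le2(b+m\eta/4),\qquad\text{so}\qquad m\le4b/\eta.$$

Lemma 5.3(a) now shows that the points $v$ occurring in heavy pairs are covered by $(4b/\eta)^K$ balls of radius $r_1$. Since $r_1/r_0=C\ell/\eta^2$, each ball contains at most $(C\ell/\eta^2)^n$ points of $\mathcal V$. Each $v$ occurs in at most $C/\eta$ heavy pairs, because an outcome hits only boundedly many pairs with that $v$.

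Both $b$ and $1/\eta$ are bounded by fixed powers of $B\ell$. Hence the number of heavy pairs is at most $M:=(B\ell)^{C_4}$ for a constant $C_4$, which we take large enough that $M\ge1/\eta$.

*Step 4: the heavy pairs that are hit form few clusters.* Define $r_2\ge r_1$ by $\tau(r_2)=1/(4M)$. There are at most $M^b$ sequences of $b$ heavy pairs. By (8), the $\pi$-probability that some such sequence lies along an $r_2$-chain and is entirely hit is at most
$$2^bM^b(4M)^{-b}=2^{-b}\le1/\ell.$$

Processor 1 takes as centers a maximal $r_2$-separated subset of the points $v$ occurring in heavy pairs that are hit. It returns no centers if this subset has more than $L$ points. By Lemma 5.3(a), the subset has at most $b^K=L$ points outside the exceptional event just considered.

*Step 5: proof of (a) and (b).* Three events have been excluded, each of probability at most $1/\ell$. Outside them, a successful point $z$ has $Pz$ within $r_0+r_2$ of a center. We have $Nr_2=16C_3^2M^2E^2$. For sufficiently large $C_2$,
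$$r_0+r_2\le r:=\frac{\Lambda E^2}{\ell N}\le\bar r.$$
This justifies the uses of Lemma 5.3(b) and proves (a).

If $j=1$, the law $\pi$ involves only the first message of processor 1. Neither this message nor $Y_1$ involves the scenarios of processor 2. The rule for choosing centers makes sense for every $\Xi$, so (b) follows.

*Step 6: proof of (c).* For each center $v$, processor 1 lists a point $z'\in\mathcal X$ satisfying
$$|Pz'-v|\le r,\qquad|(I-P)\Phi(z')|\le E,$$
if there is one. Since $(I-P)\Phi=(I-P)\Psi$, the point $z$ of part (a) qualifies for its center.

Let $z'$ be the point listed for that center. Put $\Delta=z'-z$ and $\Delta_\perp=(I-P)\Delta$, so that $|P\Delta|\le2r$. By (2) and (G1),
$$|\Psi(z')-\Psi(z)-NH\Delta|\le\tfrac\lambda2N|\Delta|+C\ell^2.$$
Taking the inner product with $\Delta_\perp$ gives
$$\lambda N|\Delta_\perp|\le2E+CNr+\tfrac\lambda2N|\Delta_\perp|+C\ell^2.$$
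Thus $N|\Delta|\le C(E+Nr)$. It follows that $|\Psi(z')|\le C(E+Nr)\le\Lambda E^2$. ■

### 5.4 Proof of the lower bound

**Proof of Theorem 5.1 :** Take $\beta=6C_2$. The hypothesis becomes $N^{2^{-k}}\ge\Lambda^6$, which implies $k\le\log_2\ell$ and $\Lambda\le N^{1/12}$. Define
$$E_k=N^{2^{-k-1}}\Lambda^{-2},\qquad E_{j-1}=\Lambda E_j^2\quad(j=k,\dots,1).$$
Then $\Lambda E_j=(\Lambda E_k)^{2^{k-j}}$, and so
$$\Lambda\le E_k\le\dots\le E_0\le\sqrt N/\Lambda^3.$$

Let $p$ be the probability that the output $x$ has gap at most $\Lambda^{-6}N^{-2+2^{-k}}$. If this event and $\mathcal G$ occur, (5) gives $N|x-\hat x|\le C(E_k/\Lambda+\ell)$. By (3), (4) and (G1), the nearest point $z\in\mathcal X$ to $x$ satisfies
$$|\Psi(z)|\le C(E_k/\Lambda+\ell^2)\le E_k.$$
Either processor therefore has an $E_k$-list at time $k$ that succeeds with probability at least $p-\mathbb P[\mathcal G^c]$.

Apply Lemma 5.4(c) for $j=k,\dots,2$, alternating the processors, and then apply parts (a) and (b) for $j=1$. We obtain at most $L$ centers that are independent of the scenarios of one processor. By (4) and (G1), with probability at least $p-\mathbb P[\mathcal G^c]-3k/\ell$, the event $\mathcal G$ occurs and some center $v$ satisfies $|P\hat x-v|\le E_0/N$.

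Let $\nu^\circ=\nabla_xD(0,\omega^\circ)\in V$. On the event just described, (3) implies
$$\big|(\nu^\circ)^T\big(H^{-1}G_N(0)+v\big)\big|\le C\big(E_0/N+(\ell/N)^{3/4}\big).\tag{10}$$

The bounded random variable $(\nu^\circ)^TH^{-1}G(0;\omega)$ has positive variance. Indeed, it jumps by $(\nu^\circ)^TH^{-1}\nu^\circ>0$ across the kink at $\omega^\circ$, and both sides have positive density. Condition on the data that determine the centers, and apply the Berry–Esseen theorem to the other $N/2$ scenarios. The probability that (10) holds for some center is at most
$$CL\big(E_0N^{-1/2}+\ell N^{-1/4}\big)\le C\big(\Lambda^{-2}+\Lambda^2N^{-1/4}\big)\le C\big(\ell^{-6}+N^{-1/12}\big).$$
Consequently
$$p\le\mathbb P[\mathcal G^c]+\frac{3\log_2\ell}{\ell}+C\big(\ell^{-6}+N^{-1/12}\big).$$
The right side tends to zero and does not depend on the scheme. ■

Combining the two bounds determines the round complexity.

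**Corollary 5.5** *Let Assumptions 2.1 and 2.2 hold, and fix $A\ge2$. As $N\to\infty$, uniformly for $(\ln N)^4\le B\le N$,*
$$R(N,B,N^{-A})=\log_2\frac{\ln N}{\ln B}+O(1).$$

**Proof :** Take $k=\lceil\log_2(\ell/\ln B)\rceil+2$. Then $N^{2^{-k-1}}\le B^{1/8}$, so the finishing round of Proposition 4.2 uses at most $CB^{7/8}\le B$ bits. Hence $R\le k+1$.

Conversely, if $N^{2^{-k}}\ge(B\ell)^\beta$, the threshold in Theorem 5.1 is at least $N^{-2}\ge N^{-A}$. A successful $k$-round scheme must therefore have
$$2^{-k}\ell<\beta\ln(B\ell)\le2\beta\ln B.$$
This gives $k>\log_2(\ell/\ln B)-\log_2(2\beta)$. ■

## 6 Summary and future directions

Under Assumptions 2.1 and 2.2, no decomposition scheme with messages of size $N^{o(1)}$ can reach the gap $N^{-2}$ in a bounded number of rounds. For $(\ln N)^4\le B\le N$, the required number is $\log_2(\ln N/\ln B)+O(1)$, for linear and nonconvex recourse alike. A secant-SQP scheme with one finishing round attains it. When the kinks come from competing second-stage minimizers, exact scenario Hessians can require exponentially more rounds.

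These results concern the solution of the sampled problem itself, to an accuracy finer than its statistical error. Their constants depend on the problem and its dimension, and they assume that second-stage problems are solved globally. They do not contradict statements about convergence to KKT points for fixed $N$, such as those in [15].

Three questions remain open. The first is how the additive constant in Corollary 5.5 depends on $n$. The second is whether the same law holds when second-stage minimizers degenerate, so that scenario Hessians are unbounded. The third is the multistage case, in which the kinks of one stage are averaged before they reach the preceding one.

## References

[1] Y. Arjevani and O. Shamir, *Communication complexity of distributed convex learning and optimization*, Advances in Neural Information Processing Systems, 28 (2015).

[2] R. R. Bahadur, *A note on quantiles in large samples*, Ann. Math. Statist., 37 (1966), pp. 577–580.

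[3] J. R. Birge and F. V. Louveaux, *A multicut algorithm for two-stage stochastic linear programs*, European J. Oper. Res., 34 (1988), pp. 384–392.

[4] L. Bottou and Y. Bengio, *Convergence properties of the K-means algorithms*, Advances in Neural Information Processing Systems, 7 (1995).

[5] A. Chakrabarti, G. Cormode, and A. McGregor, *Robust lower bounds for communication and stream computation*, Proc. STOC, 2008.

[6] A. Chakrabarti, T. S. Jayram, and M. Pătraşcu, *Tight lower bounds for selection in randomly ordered streams*, Proc. SODA, 2008.

[7] X. Chen, W. Liu, and Y. Zhang, *First-order Newton-type estimator for distributed estimation and inference*, J. Amer. Statist. Assoc., 117 (2022).

[8] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[9] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, arXiv:2208.03811, 2022.

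[10] P. Erdős, *On a lemma of Littlewood and Offord*, Bull. Amer. Math. Soc., 51 (1945), pp. 898–902.

[11] A. V. Fiacco, *Introduction to Sensitivity and Stability Analysis in Nonlinear Programming*, Academic Press, 1983.

[12] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, *Improving the bit complexity of communication for distributed convex optimization*, Proc. STOC, 2024; arXiv:2403.19146.

[13] S. Guha and A. McGregor, *Stream order and order statistics: Quantile estimation in random-order streams*, SIAM J. Comput., 38 (2009).

[14] J. Jurečková and M. Malý, *The asymptotics for studentized k-step M-estimators of location*, Sequential Anal., 14 (1995).

[15] A. A. Kulkarni and U. V. Shanbhag, *Recourse-based stochastic nonlinear programming: Properties and Benders-SQP algorithms*, Comput. Optim. Appl., 51 (2012).

[16] H. Li and Y. Cui, *A decomposition algorithm for two-stage stochastic programs with nonconvex recourse functions*, SIAM J. Optim., 34 (2024).

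[17] N. Nisan and A. Wigderson, *Rounds in communication complexity revisited*, SIAM J. Comput., 22 (1993), pp. 211–219.

[18] D. Pollard, *A central limit theorem for k-means clustering*, Ann. Probab., 10 (1982), pp. 919–926.

[19] S. Portnoy and R. Koenker, *The Gaussian hare and the Laplacian tortoise: Computability of squared-error versus absolute-error estimators*, Statist. Sci., 12 (1997), pp. 279–300.

[20] R. M. Van Slyke and R. Wets, *L-shaped linear programs with applications to optimal control and stochastic programming*, SIAM J. Appl. Math., 17 (1969), pp. 638–663.

[21] A. C. Yao and F. F. Yao, *The complexity of searching an ordered random table*, Proc. FOCS, 1976.

[22] Y. Zhang, J. C. Duchi, and M. J. Wainwright, *Communication-efficient algorithms for statistical optimization*, J. Mach. Learn. Res., 14 (2013).
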